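# When a product is a mixture: the effective number of experts in a product of $t$-distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We identify one quantity that governs both the expressivity and the tractability of products of multivariate $t$-experts. This *effective number of experts*, $K_*$, depends only on the experts' inverse scale matrices, and it can be bounded while the dimension and the number of experts grow. We show that every product is close in total variation to a mixture of $\exp(\tilde O(K_*))$ Gaussians. In time of the same order, we can find this mixture, sample from the product, and estimate its normalizing constant. For well-conditioned experts the bounds are polynomial, wherever the experts are placed and however multimodal their product. We also prove a converse for every list of inverse scale matrices. With one additional expert, some product built from the list requires $\exp(\Omega(K_*))$ Gaussians, and others encode approximate Max-Cut on $\Omega(K_*)$ vertices. The upper bound rests on the fact that the latent Feynman weights nearly solve a fixed-point equation whose approximate solutions can be enumerated.

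## 1 Introduction

Variational inference (VI) needs families of densities that are flexible enough to fit a target and simple enough to sample. Cai, Gower, Blei and Saul [1] proposed weighted products of $t$-experts [2, 3] for this role. They used a Feynman identity to write each product of experts (PoE) as a continuous mixture over a simplex. They then sampled it by importance weighting and fitted its exponents by score matching.

Their work raises two basic questions. First, when can such a product be sampled efficiently? No bound is given on the variance of the importance weights, and quadrature is exponential in either the dimension $D$ or the number of experts $K$. Even spherical experts can create many modes separated by high barriers. Second, when can a product express something that a small finite mixture cannot?

In this paper we answer both questions with one invariant. Each expert supplies some share of the total precision in each direction. We take its largest share, add these over the experts, and maximize over all weightings. The result, $K_*$, is at most $\min(K,D)$, and it equals one for spherical experts.

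Our main theorem reduces any product to a mixture of $\exp(\tilde O(K_*))$ Gaussians, in time of the same order. If the experts have bounded condition numbers, the size and the time are polynomial. For example, the posterior of a multivariate $t$ location parameter can be sampled and normalized in polynomial time for every data set, in every dimension. To our knowledge, even this case is new.

We then show that the dependence on $K_*$ is right, up to logarithmic factors in the exponent, for every choice of expert shapes. The results also constrain the design of variational families. To fit $D$ independent copies of a non-Gaussian variable with polynomially many full-rank experts of polynomial total weight, some experts must have condition number nearly linear in $D$.

## 2 The effective number of experts

### 2.1 Products as continuous mixtures

Write $\|x\|_\Lambda^2=x^\top\Lambda x$. We study the family of [1],

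$$
q(z)=\frac1{C_\alpha}\prod_{k=1}^K Q_k(z)^{-\alpha_k},\qquad Q_k(z)=1+\|z-\mu_k\|_{\Lambda_k}^2,\qquad z\in\mathbb R^D. \tag{1}
$$

Here $\alpha_k>0$, and the *shape* $\Lambda_k\succeq0$ is nonzero but may be singular. We assume that the product is integrable. Then $\sum_k\Lambda_k\succ0$ and $\nu=2\sum_k\alpha_k-D>0$.

For $w\ge0$ let $\Lambda(w)=\sum_kw_k\Lambda_k$. For $w>0$ let $N_w$ be the Gaussian density proportional to $\exp(-\sum_kw_kQ_k)$. Its mean is $\mu(w)=\Lambda(w)^{-1}\sum_kw_k\Lambda_k\mu_k$, and its covariance is $(2\Lambda(w))^{-1}$. Draw $z$ and $\gamma_1,\dots,\gamma_K$ independently, and define $u$, by

$$
z\sim q,\qquad \gamma_k\sim\mathrm{Gamma}(\alpha_k,1),\qquad u_k=\gamma_k/Q_k(z). \tag{2}
$$

The density of $(z,u)$ is proportional to $\prod_ku_k^{\alpha_k-1}e^{-u_kQ_k(z)}$, so $z\mid u\sim N_u$. This is the usual scale-mixture representation [3, 4]. The normalized vector $u/\sum_ku_k$ consists of the Feynman parameters of [1].

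### 2.2 Counting experts by their shapes

With the convention $0/0=0$, define

$$
K_*=\sup_{w\ge0}\ \sum_{k=1}^K\ \sup_{x\in\mathbb R^D}\frac{w_k\|x\|_{\Lambda_k}^2}{\|x\|^2_{\Lambda(w)}}. \tag{3}
$$

By lower semicontinuity, it suffices to take $w>0$. The value does not depend on the locations or exponents. It is unchanged if we rescale or repeat a shape, or change coordinates linearly. It is subadditive when two lists of shapes are combined.

We call the shapes *$(G,\kappa)$-conditioned* if they split into $G$ groups, each with a matrix $\Omega\succeq0$, such that every shape in the group satisfies

$$
c_k\Omega\preceq\Lambda_k\preceq\kappa c_k\Omega\qquad\text{for some }c_k>0. \tag{4}
$$

Shapes with condition number at most $\kappa$ are $(1,\kappa)$-conditioned, whatever their scales $c_k$.

The $k$th term of (3) is at most one. For $w>0$ it is also at most $\operatorname{tr}(\Lambda(w)^{-1}w_k\Lambda_k)$. Under (4) it is at most $\kappa w_kc_k/\sum_jw_jc_j$, where $j$ runs over the group of $k$. Summing these bounds, and taking a common $x$ for the lower bound, gives the following.

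> **Result 2.1 (Size of the effective number).** Always $1\le K_*\le\min(K,D)$. For $(G,\kappa)$-conditioned shapes, $K_*\le G\kappa$.

### 2.3 Self-consistency of the latent weights

Condition on $u$, and put $s_k=\sqrt{Q_k(z)}$ and $\bar s_k=(\mathbb E_{N_u}Q_k)^{1/2}$. The function $s_k$ is 1-Lipschitz for $\|\cdot\|_{\Lambda_k}$. The Gaussian Poincaré inequality therefore gives

$$
\mathbb E(s_k-\bar s_k)^2=2\bar s_k(\bar s_k-\mathbb Es_k)\le2\operatorname{Var}s_k\le\lambda_{\max}\big(\Lambda(u)^{-1}\Lambda_k\big).
$$

Thus $(\sum_ku_k(s_k-\bar s_k)^2)^{1/2}$ has mean at most $\sqrt{K_*}$. It is also a $2^{-1/2}$-Lipschitz function of the standardized vector $(2\Lambda(u))^{1/2}(z-\mu(u))$. Gaussian concentration yields the next result.

> **Result 2.2 (Approximate fixed point).** Let $\rho=\sqrt{K_*}+\sqrt{\log(1/\varepsilon)}$. With probability at least $1-\varepsilon$ under (2),
> $$\textstyle\sum_ku_k(s_k-\bar s_k)^2\le\rho^2. \tag{5}$$

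Since $u_k=\gamma_k/s_k^2$, the weights nearly solve the equations $u_k=\gamma_k/\mathbb E_{N_u}Q_k$. The vector $\gamma$ is independent of $z$, so an algorithm can draw it once and then search for all approximate solutions.

## 3 Sampling with a small mixture

Fix $\varepsilon\in(0,1/2)$ and an integer $L\ge1$ such that $q\{\max_kQ_k>2^L\}\le\varepsilon$. We measure the size of the problem by

$$
n=K+D+\nu+L+1/\varepsilon.
$$

Locations and scales enter only logarithmically. Suppose that all eigenvalues of the shapes lie in $[1/b,b]$ and that $\|\mu_k\|\le b$, with $b\ge2$. Then $q$ is at most $b^{5(\nu+D)}$ times the density proportional to $(1+\|z\|^2)^{-(\nu+D)/2}$. The tail of that density allows $L=O\big((1+1/\nu)((\nu+D)\log b+\log(1/\varepsilon))\big)$.

Running times count real arithmetic operations, elementary functions, eigendecompositions, and uniform, Gaussian and gamma draws. The algorithm is given $L$, together with either $(G,\kappa)$ or $K_*$. Any upper bound on $K_*$ may be used in its place. The letters $c$ and $C$ denote positive absolute constants.

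### 3.1 Guessing the residuals

Call $e\in(0,\infty)^K$ a *$T$-profile* of $z$ if $e_k\le Q_k(z)\le Te_k$ for all $k$. When $K_*$ is small, few profiles occur.

> **Result 3.1 (Listing profiles).** In time $N_0\operatorname{poly}(n)$ one can list at most $N_0$ vectors that include a $T$-profile of every $z$ with $\max_kQ_k(z)\le2^L$, where
>
> (a) $T=32$ and $N_0=\exp(CK_*\log^3n)$ for arbitrary shapes;
>
> (b) $T=18G\kappa$ and $N_0=n^{2G}$ for $(G,\kappa)$-conditioned shapes.

Together with $\gamma$, a profile determines $u$ up to a factor $T$. This is not yet enough, since the corresponding Gaussians may have exponentially small overlap.

### 3.2 Refining the guess

Fix $\gamma$ and a listed vector $e$. Put $\bar w_k=\gamma_k/e_k$, and change coordinates so that $\Lambda(\bar w)=I$.

We represent Gaussians by pairs $Z=(m,S)$, with $m\in\mathbb R^D$ and $S$ symmetric. These pairs form a Euclidean space with $\|Z\|^2=\|m\|^2+\|S\|_F^2$. The Gaussian $N_w$ corresponds to $Z_w=(\mu(w),(2\Lambda(w))^{-1/2})$. Define

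$$
\sigma_k(Z)=\big(Q_k(m)+\operatorname{tr}(S\Lambda_kS)\big)^{1/2},\qquad g_w(Z)=\tfrac12\nabla\textstyle\sum_kw_k\sigma_k(Z)^2,
$$

so that $\sigma_k(Z_w)^2=\mathbb E_{N_w}Q_k$.

Let $\operatorname{prox}$ be the proximal map of the convex function $-\frac12\log\det S$ on $S\succ0$. It fixes $m$ and replaces each eigenvalue $x$ of $S$ by $(x+\sqrt{x^2+2})/2$. If $u$ were known, the iteration $Z\mapsto\operatorname{prox}(Z-g_u(Z))$ would converge to $Z_u$. We estimate $u$ by

$$
\hat w_k(Z)=\gamma_k/\hat s_k^2,\qquad\text{where }\hat s_k\text{ is }\sigma_k(Z)\text{ clipped to }[\sqrt{e_k},\sqrt{Te_k}].
$$

By (5), the resulting error in the gradient lies in the image of a ball under the linear map

$$
J_Z\,a=\textstyle\sum_ka_k\sqrt{\bar w_k}\,\nabla\sigma_k(Z).
$$

The squared singular values of $J_Z$ sum to at most $K_*$. The image therefore has few long axes, and we can try every correction along them. Set

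$$
r_*=\sqrt T\rho,\qquad t_{\max}=\lceil2T\log(2n)\rceil,\qquad r_t=r_*\big(1-\tfrac1{2T}\big)^{t-t_{\max}}.
$$

> **Algorithm 1: a proposal for the product.**
>
> 1. Draw $\gamma_k\sim\mathrm{Gamma}(\alpha_k,1)$ independently.
> 2. For each vector $e$ from Result 3.1, start with the single state $Z_{\bar w}$.
> 3. For $t=0,\dots,t_{\max}-1$, replace each state $Z$ by all states
> $$\operatorname{prox}\big(Z-g_{\hat w(Z)}(Z)-v\big),$$
> where $v$ runs over an $\frac{r_t}{2T}$-net of $\{J_Za:\|a\|\le6r_t\}$.
> 4. Output the uniform mixture $\tilde q_\gamma$ of the Gaussians $N_{\hat w(Z)}$, over all $e$ and all final states $Z$.

> **Result 3.2 (Domination).** Let $R=N_0\,n^{CT^4K_*}$. Algorithm 1 runs in time at most $R$. With probability at least $1-3\varepsilon$ under (2),
> $$N_u(z)\le R\,\tilde q_\gamma(z).$$

### 3.3 Main theorem

Importance sampling from $\tilde q_\gamma$ gives our main result.

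> **Theorem 3.3.** Let $q$ be any integrable product (1), and put
> $$N=\exp(CK_*\log^3n).$$
> If the shapes are $(G,\kappa)$-conditioned, one may instead put
> $$N=n^{C(G\kappa)^5}.$$
> A randomized algorithm running in time at most $N$ returns
>
> 1. an unbiased estimate $\hat C$ of $C_\alpha$ with $\mathbb E|\hat C/C_\alpha-1|\le9\varepsilon$;
> 2. a point whose law is within $9\varepsilon$ of $q$ in total variation;
> 3. a mixture $\hat q$ of at most $N$ Gaussians with $\mathbb E\,\mathrm{TV}(\hat q,q)\le14\varepsilon$.

The proof is in Appendix C. The theorem assumes nothing about the agreement of the experts or the separation of the modes. For spherical experts, $G=\kappa=1$ and the exponent is an absolute constant.

The parameter $K_*$ does not change when the exponents are updated. Hence the theorem can supply the batches throughout the score-matching iteration of [1], as long as $\nu$ and $L$ stay polynomially bounded.

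## 4 Lower bounds

### 4.1 Arbitrary lists of shapes

Fix a list of shapes with positive definite sum and effective number $K_*$. Call a product *admissible* if all its shapes but one are positive multiples of listed shapes. Its effective number is then at most $K_*+1$.

> **Theorem 4.1.** The following hold for every such list.
>
> (a) Some admissible product is at total variation distance more than $1/2$ from every mixture of fewer than $ce^{cK_*}$ Gaussians.
>
> (b) For each $\tau>0$ there is $c_\tau>0$ with the following property. Suppose we are given weights $w>0$ attaining at least half of (3), and a graph of maximum degree three on $d\le c_\tau K_*$ vertices. Then we can construct an admissible product in randomized polynomial time. With probability at least $0.8$, one sample from it determines the size of the maximum cut to within $\tau d$. So does an estimate of its normalizing constant to within a factor $e^D$.
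>
> In both parts, $n$ is polynomial in $D$ for fixed $\varepsilon$ and $\tau$.

Part (a) is unconditional. With Theorem 3.3, it determines the logarithm of the worst-case mixture size up to a factor $O(\log^3n)$, separately for each list.

Max-Cut on graphs of maximum degree three is NP-hard to approximate within some constant factor [5]. Apply part (b) to the coordinate shapes, for which $K_*=D$. It shows that general products cannot be sampled or normalized in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If approximate Max-Cut on these graphs requires randomized time $2^{\Omega(d)}$, it also excludes time $2^{o(K_*)}\operatorname{poly}(n)$.

### 4.2 Targets with independent coordinates

Theorem 3.3 transfers lower bounds for mixtures to products.

> **Corollary 4.2.** Let $p$ be a non-Gaussian density on $\mathbb R$, and take $\varepsilon=1/100$. There is $c_p>0$ such that the following holds for all large $D$. If a product (1) is within total variation $1/2$ of an invertible affine image of $p^{\otimes D}$, then
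> $$K_*\ge c_pD/\log^3n.$$
> If its shapes are $(G,\kappa)$-conditioned, then also $n\ge\exp\big(c_pD/(G\kappa)^5\big)$.

This holds for every way of placing and weighting the experts. In particular, well-conditioned experts cannot fit independent skew in every coordinate unless $n$ is exponential in $D$. The proofs for this section are in Appendix D.

## 5 Discussion of contributions, limitations, and future work

We have shown that the effective number of experts controls two properties of a list of shapes: the size of the Gaussian mixtures needed to match its products, and the worst-case cost of sampling them. Well-conditioned experts give polynomial algorithms. In the worst case, the shapes that give an exponential advantage over mixtures also allow hard computational problems to be encoded.

The results have limits. The exponents are large, and we have not implemented the algorithm. For general shapes a factor $\log^3n$ separates the bounds. The lower bounds use one expert outside the list, and they do not say that every product with large $K_*$ is hard. We also give no algorithm for computing $K_*$.

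Two questions stand out. One is whether time $2^{O(K_*)}\operatorname{poly}(n)$ suffices for sampling. The other is how to select experts from scores under a budget on $K_*$.

# Appendix

## A Overview

Appendix B discusses earlier work and the sources of our techniques. Appendix C proves Results 3.1 and 3.2 and Theorem 3.3. Appendix D proves Corollary 4.2 and Theorem 4.1.

## B Related work

**Products of $t$-densities.** In Bayesian statistics these are called poly-$t$ densities. Their normalizing constants reduce to integrals in $K-1$ variables [6, 7], which are the simplex integrals of [1]. Tropical sampling [8] treats related Feynman integrals at a cost exponential in the number of factors.

**Markov chains.** The latent variables in (2) define a widely used Gibbs sampler [3, 9]. Recent work studies trace-class properties and geometric ergodicity for regression with $t$ errors [10, 11], and proves mixing bounds for heavy-tailed targets that include a single $t$-distribution [12]. These results do not give polynomial bounds for arbitrarily placed experts.

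**Products and mixtures.** Montúfar and Morton [13] prove exponential advantages of products over mixtures for discrete models. In the other direction, Gibbs measures of low gradient complexity are approximate mixtures of product measures, indexed by approximate mean-field fixed points [14–16]. This is the closest precedent for Section 2.3. Those results control free energies or transport distances, whereas we obtain total variation and an algorithm.

**Searching over few directions.** Koehler, Lee and Risteski [17] sample approximately low-rank Ising models by searching a fixed low-dimensional subspace. Our subspace changes with the state and the resolution. The repeated covering of thin ellipsoids resembles dimension bounds for attractors [18].

**Borrowed tools.** The sum in (3) is a total sensitivity in the sense of Langberg and Schulman [19]. A related parameter controls sparsification of sums of semidefinite matrices [20]. Appendix C.1 uses Clarkson's sampling argument [21] and the mistake bound for online learning of quantum states [22]. The proximal step for Gaussians follows Domke [23]. Appendix C.3 uses standard truncation arguments for importance sampling [24] and soft covering [25].

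## C Proofs: the upper bound

### C.1 Proof of Result 3.1

Fix $z$ with $\max_kQ_k(z)\le2^L$, and put $f_k(x)=Q_k(x)/Q_k(z)$. Call a quadratic polynomial $H$ a *$T_0$-majorant* if $f_k\le H$ everywhere for all $k$, and $H(z)\le T_0$. In that case

$$
e_k=\sup_x\frac{Q_k(x)}{H(x)}\qquad\text{satisfies}\qquad e_k\le Q_k(z)\le T_0e_k. \tag{C.1}
$$

Write $Q_k(x)=y^\top A_ky$ and $H(x)=y^\top\mathsf Hy$, with $y=(1,x)$. Since $\sum_kA_k\succ0$, every majorant has $\mathsf H\succ0$, and $e_k=\lambda_{\max}(\mathsf H^{-1}A_k)$. We will list candidates for $H$, discarding those with singular matrices.

**Step 1.** *For conditioned shapes, one expert from each group gives a majorant.* Within a group, let $j$ maximize $c_j/Q_j(z)$. For each $k$ in the group, (4) gives

$$
Q_k(x)\le2Q_k(z)+2\kappa c_k\|x-z\|_\Omega^2,\qquad c_j\|x-z\|^2_\Omega\le2Q_j(x)+2Q_j(z).
$$

Hence $f_k\le2+4\kappa(1+f_j)\le6\kappa(1+f_j)$.

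Let $l_j=\lfloor\log_2Q_j(z)\rfloor\in\{0,\dots,L\}$, so that $f_j\le2^{-l_j}Q_j\le2f_j$. Summing over the $G$ chosen experts, the polynomial

$$
H=6\kappa\big(1+\textstyle\sum_j2^{-l_j}Q_j\big)
$$

is an $18G\kappa$-majorant. There are at most $(K(L+1))^G\le n^{2G}$ such polynomials. This proves (b).

**Step 2.** *Including the locations raises the total sensitivity by at most one.* Fix a nonzero $w\ge0$. Let $m$ minimize $F=\sum_jw_jQ_j$, so that $F(x)=F(m)+\|x-m\|^2_{\Lambda(w)}$. Let $\lambda_k$ be the $k$th term of (3) at $w$. The triangle and Cauchy–Schwarz inequalities give

$$
w_kQ_k(x)\le\Big(\sqrt{w_kQ_k(m)}+\sqrt{\lambda_k}\,\|x-m\|_{\Lambda(w)}\Big)^2\le\Big(\frac{w_kQ_k(m)}{F(m)}+\lambda_k\Big)F(x).
$$

Therefore

$$
\sum_k\sup_x\frac{w_kQ_k(x)}{F(x)}\le K_*+1. \tag{C.2}
$$

**Step 3.** *For general shapes, a small set of experts gives a majorant.* Let $b=\lceil4(K_*+1)\rceil$. Draw $k_0,\dots,k_b$ independently and uniformly from any nonempty set of indices. By exchangeability and (C.2),

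$$
\mathbb E\sup_x\frac{f_{k_0}(x)}{f_{k_0}(x)+\dots+f_{k_b}(x)}\le\frac{K_*+1}{b+1}\le\frac14.
$$

Thus $f_{k_0}\le f_{k_1}+\dots+f_{k_b}$ with probability at least $1/2$. Some choice of $k_1,\dots,k_b$ therefore dominates at least half of the set.

Start with all $K$ indices and repeat this argument on those not yet dominated. We obtain a multiset $\mathcal S$ with $f_k\le\sum_{j\in\mathcal S}f_j$ for all $k$. After padding, its size is $b(\lfloor\log_2K\rfloor+1)$. Then $H=\sum_{j\in\mathcal S}2^{-l_j}Q_j$ is a $T_0$-majorant with

$$
T_0=2|\mathcal S|=O(K_*\log n).
$$

There are at most $n^{T_0}$ candidates.

**Step 4.** *Matrix multiplicative weights reduces the factor $T_0$ to a constant.* Take $H$ and $e$ as in (C.1). Let $B_k=\mathsf H^{-1/2}A_k\mathsf H^{-1/2}/e_k$, so that $0\preceq B_k\preceq I$. Let $\xi$ be the unit vector along $\mathsf H^{1/2}(1,z)$. Then

$$
p_k:=\xi^\top B_k\xi=\frac{Q_k(z)}{e_kH(z)}\ge\frac1{T_0}.
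$$

For a symmetric matrix $M$, define

$$
\hat p_k=\frac{\operatorname{tr}(B_k\exp M)}{\operatorname{tr}\exp M},\qquad\Phi(M)=\log\operatorname{tr}\exp M-\xi^\top M\xi\ge0.
$$

Start at $M=0$, where $\Phi=\log(D+1)$. We use the Golden–Thompson inequality $\operatorname{tr}\exp(M+B)\le\operatorname{tr}(\exp M\exp B)$, together with $\exp B_k\preceq I+2B_k$ and $\exp(-B_k)\preceq I-B_k/2$.

- If some $\hat p_k<p_k/4$, add $B_k$ to $M$. This changes $\Phi$ by at most $2\hat p_k-p_k\le-p_k/2$.
- If some $\hat p_k>4p_k$, subtract $B_k$ from $M$. This changes $\Phi$ by at most $p_k-\hat p_k/2\le-p_k$.

After at most $2T_0\log(D+1)$ updates, every $\hat p_k$ is within a factor four of $p_k$. Put $i=\lfloor\log_2H(z)\rfloor$, and note that $1\le H(z)\le T_0$. The vector $(2^ie_k\hat p_k/4)_k$ is then a $32$-profile of $z$.

Enumerating $H$, the sequence of updates and $i$ gives at most

$$
n^{T_0}(2K+1)^{2T_0\log(D+1)}T_0\le\exp(CK_*\log^3n)
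$$

vectors. This proves (a). ∎

### C.2 Proof of Result 3.2

Consider the event on which (5) holds, $\max_kQ_k(z)\le2^L$, and $\sum_k\gamma_k\le n^2$. By Markov's inequality the last condition fails with probability at most $\varepsilon$. The event therefore has probability at least $1-3\varepsilon$.

We work on this event and fix a listed $T$-profile $e$ of $z$. Then $u$ and every $\hat w(Z)$ lie between $\bar w/T$ and $\bar w$. Write $|a|^2=\sum_k\bar w_ka_k^2$. By (5),

$$
|\sigma(Z_u)-s|\le r_*. \tag{C.3}
$$

**Step 1.** *The nets are small.* Put $\|Z\|_k^2=\|m\|^2_{\Lambda_k}+\operatorname{tr}(S\Lambda_kS)$. The function $\sigma_k$ is 1-Lipschitz for this seminorm. Moreover $\sum_k\bar w_k\|Z\|_k^2=\|Z\|^2$ and $\|Z\|_k^2\le\lambda_{\max}(\Lambda_k)\|Z\|^2$. Hence

$$
|\sigma(Z)-\sigma(Z')|\le\|Z-Z'\|,\qquad\|J_Z\|_{\rm op}\le1,\qquad\|J_Z\|_F^2\le\sum_k\bar w_k\lambda_{\max}(\Lambda_k)\le K_*. \tag{C.4}
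$$

At most $576T^2K_*$ singular values of $J_Z$ exceed $1/(24T)$. When $\|a\|\le6r_t$, the other singular directions contribute at most $r_t/(4T)$ to $J_Za$. In the leading directions, a grid covers the ball of radius $6r_t$ to precision $r_t/(4T)$ with at most $(CT)^{576T^2K_*}$ points.

After $t_{\max}$ rounds there are at most $n^{CT^4K_*}$ states. This bound holds for every listed vector and every $\gamma$, which gives the running time.

**Step 2.** *The iteration with known weights is a contraction.* Let $\bar w/T\le w\le\bar w$. The Hessian of $\frac12\sum_kw_k\sigma_k^2$ lies between $I/T$ and $I$, and proximal maps are nonexpansive. Thus

$$
\Psi_w(Z)=\operatorname{prox}(Z-g_w(Z))
$$

is $(1-1/T)$-Lipschitz. Its fixed point is the minimizer of $\sum_kw_k\sigma_k^2-\log\det S$, which is $Z_w$.

**Step 3.** *The gradient error lies in a known ellipsoid.* Let $\hat w=\hat w(Z)$. Both $s_k$ and $\hat s_k$ are at least $\sqrt{e_k}$, and clipping gives $|\hat s_k-s_k|\le|\sigma_k(Z)-s_k|$. Therefore

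$$
|u_k-\hat w_k|\,s_k=\gamma_k|\hat s_k-s_k|\Big(\frac1{s_k\hat s_k}+\frac1{\hat s_k^2}\Big)\le2\bar w_k|\sigma_k(Z)-s_k|,\qquad|u_k-\hat w_k|\le\bar w_k. \tag{C.5}
$$

For any state $Z'$ we have $g_u(Z')-g_{\hat w}(Z')=J_{Z'}a$, where $a_k=(u_k-\hat w_k)\sigma_k(Z')/\sqrt{\bar w_k}$. By (C.5),

$$
\|a\|\le2|\sigma(Z)-s|+|\sigma(Z')-s|. \tag{C.6}
$$

**Step 4.** *After round $t$, some state is within $r_t$ of $Z_u$.* For $t=0$, recall that $\mu(w)$ minimizes $\sum_kw_kQ_k$. So

$$
\|\mu(\bar w)-\mu(u)\|^2\le\sum_k\bar w_kQ_k(\mu(u))\le T\sum_ku_kQ_k(z)=T\sum_k\gamma_k\le Tn^2.
$$

The matrix parts of $Z_{\bar w}$ and $Z_u$ differ by at most $TD/2$ in squared Frobenius norm. Thus $\|Z_{\bar w}-Z_u\|\le2n\sqrt T\le r_0$.

Now suppose that $\|Z-Z_u\|\le r_t$. Since $r_t\ge r_*$, (C.3) and (C.4) give $|\sigma(Z)-s|\le2r_t$. By (C.6), $g_u(Z)-g_{\hat w(Z)}(Z)=J_Za$ with $\|a\|\le6r_t$. Some child of $Z$ is therefore within $r_t/(2T)$ of $\Psi_u(Z)$. By Step 2, its distance from $Z_u$ is at most

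$$
(1-1/T)r_t+r_t/(2T)=r_{t+1}.
$$

**Step 5.** *The final state gives a Gaussian of comparable density at $z$.* Take a final state with $\|Z-Z_u\|\le r_*$, and put $\hat w=\hat w(Z)$. Then $|\sigma(Z)-s|\le2r_*$. Applying (C.6) with $Z'=Z_u$ gives $\|g_u(Z_u)-g_{\hat w}(Z_u)\|\le5r_*$. By Step 2,

$$
\|Z_{\hat w}-Z_u\|\le(1-1/T)\|Z_{\hat w}-Z_u\|+5r_*.
$$

Hence $\|Z_{\hat w}-Z_u\|\le5Tr_*$, and the vector $h=\sigma(Z_{\hat w})-s$ satisfies $|h|\le6Tr_*$.

The function $w\mapsto\log N_w(z)$ is concave, and its $k$th partial derivative is $\sigma_k(Z_w)^2-s_k^2$. Using (C.5) once more,

$$
\log\frac{N_u(z)}{N_{\hat w}(z)}\le\sum_k(u_k-\hat w_k)(2s_kh_k+h_k^2)\le4|\sigma(Z)-s|\,|h|+|h|^2\le84T^3\rho^2.
$$

Finally, $\rho^2\le2K_*+2\log n$, and $N_{\hat w}$ is one of at most $N_0n^{CT^4K_*}$ components of $\tilde q_\gamma$. Increasing $C$ proves the result. ∎

### C.3 Proof of Theorem 3.3

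**Step 1.** *We compare both densities in Result 3.2 with $q$.* Given $u$, the ratio $q(z)/N_u(z)$ has mean one. Given $\gamma$, the ratio $\tilde q_\gamma(z)/q(z)$ has mean one, because $z$ is independent of $\gamma$. Markov's inequality and Result 3.2 give

$$
\Pr\big[q(z)>(R/\varepsilon)\tilde q_\gamma(z)\big]\le4\varepsilon,\qquad\Pr\big[N_u(z)>(R/\varepsilon)q(z)\big]\le4\varepsilon. \tag{C.7}
$$

**Step 2.** *Importance sampling estimates the normalizing constant.* Run Algorithm 1, and draw $B=\lceil R/\varepsilon^3\rceil$ independent points $x_i$ from $\tilde q_\gamma$. Put $W_i=q(x_i)/\tilde q_\gamma(x_i)$, with average $\bar W$. Then $\hat C=C_\alpha\bar W$ is computable from the unnormalized product, and it is unbiased.

Condition on $\gamma$ and split $W_i$ according to whether it exceeds $R/\varepsilon$. The smaller part has second moment at most $R/\varepsilon$. By (C.7), the mean of the larger part is at most $4\varepsilon$ on average over $\gamma$. Hence

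$$
\mathbb E|\bar W-1|\le\sqrt{R/(\varepsilon B)}+8\varepsilon\le9\varepsilon.
$$

**Step 3.** *Resampling gives a draw from $q$.* Return $x_i$ with probability proportional to $W_i$. For a measurable set $A$, let $F_A\in[0,1]$ be the conditional probability of returning a point of $A$. Then $q(A)=\mathbb E[F_A\bar W]$. Therefore $|\mathbb EF_A-q(A)|\le\mathbb E|\bar W-1|\le9\varepsilon$.

**Step 4.** *Independent latent weights give the mixture.* Suppose first that $u^{(1)},\dots,u^{(B)}$ are exact independent copies of $u$, and let $\hat q=B^{-1}\sum_iN_{u^{(i)}}$. At each $x$, split $N_{u^{(i)}}(x)$ according to whether it exceeds $(R/\varepsilon)q(x)$. The smaller part has second moment at most $(R/\varepsilon)q(x)^2$. By (C.7), the mean of the larger part integrates to at most $4\varepsilon$. Hence $\mathbb E\|\hat q-q\|_1\le9\varepsilon$, and $\mathbb E\,\mathrm{TV}(\hat q,q)\le4.5\varepsilon$.

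The algorithm obtains each $u^{(i)}$ from an independent run of Step 3, followed by (2) with fresh gamma variables. Each can be coupled to an exact copy with failure probability at most $9\varepsilon$. This adds at most $9\varepsilon$ to the expected total variation distance.

The time and the number of components are polynomial in $Rn$. The two cases of Result 3.1, together with Result 2.1, give the two values of $N$. ∎

## D Proofs: the lower bounds

### D.1 A lower bound for Gaussian mixtures

For a non-Gaussian density $p$ on $\mathbb R$, let $\beta(p)=\sup_\varphi\int\sqrt{p\varphi}$, where $\varphi$ runs over Gaussian densities. We have $\beta(p)<1$. Otherwise $p$ would be a total variation limit of Gaussians, and hence Gaussian.

**Lemma D.1.** *Suppose that a density $h$ on $\mathbb R^d$ is at most $A$ times the density of an invertible affine image of $p^{\otimes d}$. If a mixture of $M$ Gaussians is within total variation $2/3$ of $h$, then $M\ge\beta(p)^{-2d}/(9A)$.*

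*Proof.* By an affine change of variables we may assume $h\le Ap^{\otimes d}$. Degenerate Gaussians do not overlap with $h$ and can be ignored. The successive conditionals of a Gaussian density $\varphi$ on $\mathbb R^d$ are Gaussian. Integrating from the last coordinate to the first gives $\int\sqrt{p^{\otimes d}\varphi}\le\beta(p)^d$. Hence

$$
\frac13\le\int\min\Big(h,\sum_i\pi_i\varphi_i\Big)\le\sum_i\sqrt{\pi_i}\int\sqrt{h\varphi_i}\le\sqrt{MA}\,\beta(p)^d.\qquad∎
$$

*Proof of Corollary 4.2.* By Theorem 3.3, some mixture of at most $N$ Gaussians is within $1/2+14/100<2/3$ of the target. Lemma D.1 gives $N\ge\beta(p)^{-2D}/9$. Substitute the two values of $N$. ∎

### D.2 Proof of Theorem 4.1

**Step 1.** *Every list contains many shapes that act almost independently.* Take $w>0$ attaining at least half of (3), and use coordinates with $\Lambda(w)=I$. Let $\lambda_k$ be the top eigenvalue of $w_k\Lambda_k$, with unit eigenvector $v_k$. Put $P_k=w_k\Lambda_k/\lambda_k$. Then

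$$
v_kv_k^\top\preceq P_k\preceq I,\qquad\|v_k\|_{P_k}=1.
$$

If $k$ is drawn with probability proportional to $\lambda_k$, then $\mathbb E\,v_kv_k^\top\preceq\mathbb EP_k\preceq2I/K_*$.

Let $\theta\in(0,1]$ and $1\le d\le\theta K_*/48$. Make $2d$ independent draws, and number them $1,\dots,2d$. Let $a_i$ be the squared length of the projection of $v_i$ on the span of its predecessors. Then

$$
\mathbb E\Big[\sum_{i\ne j}\|v_j\|_{P_i}^2+\sum_ia_i\Big]\le\frac{12d^2}{K_*}\le\frac{\theta d}4.
$$

With probability at least $1/2$ the sum is at most $\theta d/2$, and we repeat until this happens. At most $d$ draws then have $a_i>1/2$. Keep $d$ of the others, and let $\Xi=(v_i^\top v_j)$ be their Gram matrix. Since $\det\Xi\ge\prod_i(1-a_i)$ over the retained draws, we obtain

$$
\sum_{i\ne j}\|v_j\|_{P_i}^2\le\theta d,\qquad\det\Xi\ge e^{-\theta d}. \tag{D.1}
$$

Write $z=\sum_ix_iv_i+z_\perp$, with $z_\perp$ orthogonal to all the $v_i$. Put

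$$
\ell_i=v_i^\top z=(\Xi x)_i,\qquad\delta_i(x)=\Big\|\sum_{j\ne i}x_jv_j\Big\|_{P_i}.
$$

If the $x_i$ are independent with mean zero and variance one, (D.1) gives

$$
\mathbb E\textstyle\sum_i\delta_i(x)^2\le\theta d. \tag{D.2}
$$

**Step 2.** *These shapes give a product that is far from every small mixture.* Let $p(t)=c_1^{-1}(1+t^2)^{-2}$, with $c_1=\pi/2$. This density has mean zero and variance one. Consider the admissible product

$$
q_\lambda(z)\propto(1+\lambda\|z_\perp\|^2)^{-D}\prod_{i=1}^d(1+\|z\|_{P_i}^2)^{-2}.
$$

Its last $d$ factors are at most $\prod_i(1+\ell_i^2)^{-2}$, which does not depend on $z_\perp$. Rescale $z_\perp$ by $\sqrt\lambda$ and apply dominated convergence. As $\lambda\to\infty$, the marginal of $x$ converges in total variation to the density $h\propto h_0$, where

$$
h_0(x)=\prod_i\Big(1+\Big\|\sum_jx_jv_j\Big\|_{P_i}^2\Big)^{-2}\le c_1^d\,p^{\otimes d}(\Xi x).
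$$

The function $\log(1+t^2)$ is 1-Lipschitz, so $h_0(x)\ge c_1^d\,p^{\otimes d}(x)\exp(-2\sum_i\delta_i(x))$. Jensen's inequality and (D.2) give $\int h_0\ge c_1^de^{-2\sqrt\theta d}$. With (D.1), it follows that

$$
h(x)\le e^{3\sqrt\theta d}\,\det\Xi\;p^{\otimes d}(\Xi x). \tag{D.3}
$$

Choose the absolute constant $\theta$ so that $e^{3\sqrt\theta}\le1/\beta(p)$, and take $d=\lfloor\theta K_*/48\rfloor$. Take $\lambda$ so large that the marginal of $x$ is within $1/6$ of $h$.

A marginal of a Gaussian mixture is a Gaussian mixture with no more components. By Lemma D.1, every mixture within $1/2$ of $q_\lambda$ has at least $\beta(p)^{-d}/9$ components. This proves (a); the case $d=0$ is covered by decreasing $c$.

This product has $d+1$ experts and $\nu\le5D$. Since $\operatorname{tr}\Xi=d$, (D.1) gives $\|\Xi^{-1}\|_{\rm op}\le e^{1+\theta d}$. Together with (D.3), this allows $L=O(D)$ for fixed $\varepsilon$ and large $\lambda$.

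**Step 3.** *We encode a graph in an energy function.* Graphs of bounded size can be solved directly, so assume that $d$, and hence $D$, is large in terms of $\tau$. Replace each $v_i$ by $\pm v_i$, with independent fair signs. This preserves (D.1).

Let $E$ be the edge set, and put $\psi(t)=d\log(1+t/d)$. For $\eta\in(0,1)$ define

$$
V(z)=\sum_{i=1}^d\sum_\pm\log\Big(1+\frac{\|z\pm v_i\|_{P_i}^2}{\eta^2}\Big)+\psi\Big(\|z_\perp\|^2+\sum_{ij\in E}(\ell_i+\ell_j)^2\Big).
$$

The density proportional to $\exp(-D^3V)$ is an admissible product with $2d+1$ experts.

Let $U_*$ be the smallest number of uncut edges. We claim that, for any $\zeta\in(0,1/2)$, we can choose $\eta$ and then $\theta$ so that with probability at least $0.9$,

$$
\big|\min V-d\log(4/\eta^2)-\psi(4U_*)\big|\le12\zeta d. \tag{D.4}
$$

For the lower bound, use $\|z\pm v_i\|_{P_i}\ge|\ell_i\pm1|$ and the identity

$$
\sum_\pm\log\Big(1+\frac{(t\pm1)^2}{\eta^2}\Big)=\log\frac4{\eta^2}+\log\Big(1+\frac{(t^2-1+\eta^2)^2}{4\eta^2}\Big). \tag{D.5}
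$$

Call $i$ bad if $\big||\ell_i|-1\big|>\zeta$, and let $b$ be the number of bad vertices. For small $\eta$, the last term of (D.5) is at least $12$ at every bad vertex.

The signs of $\ell$ leave at least $U_*-3b$ edges uncut between vertices that are not bad. Since $U_*\le3d/2$,

$$
\sum_{ij\in E}(\ell_i+\ell_j)^2\ge4(1-\zeta)^2(U_*-3b)\ge4U_*-12b-12\zeta d.
$$

The function $\psi$ is increasing and 1-Lipschitz on $[0,\infty)$. The penalty $12b$ from (D.5) cancels the loss $12b$, and the lower bound in (D.4) follows.

For the upper bound, fix an optimal cut $x\in\{\pm1\}^d$ and take $z=\sum_ix_iv_i$. The random signs and (D.2) give $\sum_i\delta_i^2\le10\theta d$ with probability at least $0.9$. We have

$$
\|z-x_iv_i\|_{P_i}=\delta_i,\qquad\|z+x_iv_i\|_{P_i}\le2+\delta_i,\qquad|\ell_i-x_i|\le\delta_i.
$$

The function $\log(1+t^2/\eta^2)$ is $(1/\eta)$-Lipschitz, and the degrees are at most three. So

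$$
V(z)\le d\log(4/\eta^2)+d\eta^2/4+\psi(4U_*)+C\sqrt\theta\,d/\eta.
$$

This proves (D.4). Since $\psi'\ge1/7$ on $[0,6d]$, knowing $\min V$ to within one determines $U_*$ to within $C(\zeta d+1)$. For small $\zeta$ and large $d$, this is at most $\tau d$.

**Step 4.** *A sample or a normalizing constant reveals the minimum.* Let $C_\tau$ denote constants that depend only on $\tau$, and write $V_0=\min V$. The function $V$ is $C_\tau D$-Lipschitz, and $0\le V_0\le C_\tau D$. Also

$$
e^{-DV}\le(1+\|z_\perp\|^2)^{-D}\prod_i\big(1+(\ell_i-1)^2\big)^{-1},
$$

so $\int e^{-DV}\le e^{CD}$ by (D.1). For every $t\ge0$, it follows that

$$
\int_{V\ge V_0+t}e^{-D^3(V-V_0)}\le\exp\big(-(D^3-D)t+C_\tau D^2\big).
$$

Integrating over a ball of radius $1/(C_\tau D^4)$ around a minimizer gives $\int e^{-D^3(V-V_0)}\ge\exp(-C_\tau D^2)$.

These bounds show that $|D^{-3}\log C_\alpha+V_0|\le C_\tau/D$. They also show that a sample has $V\le V_0+1$ with probability at least $1-e^{-D}$, for large $D$. Either a sample or an estimate of $C_\alpha$ within a factor $e^D$ therefore gives $V_0$ to within one.

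Finally, every expert satisfies $\log Q_k\le V$, so $L=O_\tau(D)$ for fixed $\varepsilon$. Moreover $\nu=O(D^4)$. This proves (b). ∎
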